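# Learning from One Locally Private Bit per Example by Inverse Spectral Private Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

A task-agnostic release under Local Differential Privacy (LDP) must serve losses that are chosen after the data is published. Dufraiche et al. (2026) invert the effect of Gaussian noise and state a rate $\tilde O(\log(1/\delta)/(\epsilon^4n))$ for strongly convex risks with very regular losses. We give a pure $\epsilon$-LDP release, with one data-dependent bit per example, and an algorithm, Inverse Spectral Private SGD (ISP-SGD), with rate $O(1/(\epsilon^2n))$. In every dimension, the constant is an explicit squared norm of the gradient, up to an absolute factor. For unit-norm features, we prove that every noninteractive $\epsilon$-LDP protocol obeys a lower bound of the same form on each individual problem. Our rate holds as soon as the gradient has more than $p/2$ derivatives in the $p$ features. The same release is minimax optimal at every order of smoothness, even against protocols that know the loss. Changing the release is necessary: we exhibit a loss in the class of Dufraiche et al. for which no estimator attains their rate from Gaussian releases.

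## 1 Introduction

Hospitals and statistical agencies hold records that are useful for machine learning and too sensitive to share. Local Differential Privacy (Kasiviswanathan et al., 2011) protects such records by randomizing each one before it leaves its owner. An *interactive* protocol adapts its requests to earlier answers, whereas a *noninteractive* protocol collects all reports in one round. A noninteractive protocol is *task-agnostic* if the reports do not depend on the loss, so that they can be reused by later analysts.

Dufraiche et al. (2026) study the task-agnostic release that adds Gaussian noise to the features and flips the label at random. Their algorithm, IWP-SGD, corrects each gradient with the inverse Weierstrass transform. For a smooth and $\mu$-strongly convex risk, and a small budget $\epsilon=\epsilon_x+\epsilon_y$, the leading term in their main result (Theorem 5.5) is

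$$\mathbb E\|\theta_n-\theta^*\|^2=\tilde O\left(\frac{C_\ell^2\log(1/\delta)}{\mu^2\epsilon_x^2\epsilon_y^2\,n}\right),\tag{1}$$

where $C_\ell$ depends on the loss. The loss must be infinitely differentiable in the features, with slowly growing iterated Laplacians. This leaves open which losses can be learned at rate $1/n$ from a single release, and with what constant.

**Contributions.** We answer both questions through the expansion of the gradient in spherical harmonics. Let $\alpha_m$ be the normalized size of its component of degree $m$, defined in Section 3. For $\epsilon\le1$, our main theorem gives

$$\mathbb E\|\theta_n-\theta^*\|^2\le\frac{C}{\mu^2\epsilon^2n}\,\sup_\theta\sum_{m\ge0}(m+1)\log^2(m+2)\,\alpha_m\big(\nabla_\theta\ell(\theta,\cdot)\big)^2,\tag{2}$$

with an absolute constant $C$. Compared with (1), privacy is pure, $\epsilon^{-4}$ becomes $\epsilon^{-2}$, the logarithms of $n$ disappear, and the risk need not be smooth. The results are organized as follows.

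- We describe one-bit releases as transforms that are diagonal in spherical harmonics, and compute the spectrum of an explicit release in every dimension (Section 3).
- We show that (1) fails as stated, and that no other algorithm can restore it from Gaussian releases (Section 4).
- We prove (2) and derive rates for all orders of smoothness. For the exponential loss with $\|\theta\|\le R$, the factor $\exp(8R^2\log(1.25/\delta)/\epsilon_x^2)$ in the second moment of the IWP gradient becomes $e^{2R}$, up to polynomial terms (Section 5).
- We prove that every protocol obeys, problem by problem, a lower bound of the form (2) with some sequence of weights. These weights cannot be $O(m\log m)$. We also prove matching minimax bounds against protocols that know the loss (Section 6).

### 1.1 Related Work

**Interactive LDP Methods.** For bounded gradients in $\mathbb R^k$ and a strongly convex risk, SGD with privatized gradients has error $O(k/(\epsilon^2n))$, with no regularity in the features (Duchi et al., 2018; Smith et al., 2017). Interaction can save exponentially many samples (Kasiviswanathan et al., 2011; Dagan and Feldman, 2020).

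**Noninteractive and Task-Specific LDP Methods.** Zheng et al. (2017) and Wang et al. (2020) approximate a known loss by polynomials, and their general guarantees are slower than parametric. Edmonds et al. (2020) show that factorization mechanisms are nearly optimal for a known finite family of linear queries. Our estimators are factorization mechanisms in which the user's factor is fixed before the queries are known.

**Learning with Noisy Data.** Unbiased corrections for Gaussian measurement error go back to Stefanski (1989) and Nakamura (1990). Lu et al. (2025) handle general losses with a noise that leaves the record unchanged with positive probability. That probability is a lower bound on $\delta$.

**Noninteractive and Task-Agnostic LDP.** The closest work is Dufraiche et al. (2026), from which we take the plan of viewing a release as a transform and inverting it inside SGD. Randrianarisoa et al. (2025) study multi-purpose releases for functionals of a smooth density. Albert et al. (2024) control the largest error over a Sobolev ball of queries. Their criterion is stronger than learning requires, and its rate is parametric only above $p$ derivatives. Liu et al. (2026) treat the critical case of that problem.

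Random Fourier features (Rahimi and Recht, 2007) appear in reusable private sketches (Balog et al., 2018; Houssiau et al., 2022) and in locally private kernel regression (Zheng et al., 2017). To our knowledge, our distribution of scales, its analysis uniformly in the dimension, and the lower bounds below are new.

## 2 Privacy Setting and Notations

**Notations.** After rescaling, features $x$ lie in the unit ball of $\mathbb R^p$ and labels $y$ lie in $\{-1,1\}$. We lift $x$ to the point $u=(x,\sqrt{1-\|x\|^2})$ of the sphere $\mathbb S^p$, and write $z=(u,y)\in\mathcal Z=\mathbb S^p\times\{-1,1\}$. A function of $(x,y)$ is viewed as a function on $\mathcal Z$ that ignores the last coordinate of $u$. Unit-norm features in $\mathbb R^{p+1}$ need no lift. The uniform probability on $\mathcal Z$ is $\upsilon$, and $\|\cdot\|_2$ is the norm of $L^2(\upsilon)$.

The parameter set $\Theta\subset\mathbb R^k$ is compact and convex. The loss $\ell$ and its gradient $F_\theta(z)=\nabla_\theta\ell(\theta,z)$ are jointly continuous. Records are i.i.d. from an arbitrary distribution $\mathcal D$ on $\mathcal Z$, and $\theta^*=\theta^*(\mathcal D)$ minimizes the risk $\mathcal R(\theta)=\mathbb E_{\mathcal D}\,\ell(\theta,z)$ over $\Theta$. The letters $c,C$ denote positive absolute constants unless a dependence is indicated.

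**Privacy.** We use the standard definition.

**Definition 2.1 (LDP).** A randomizer $Q$ is $(\epsilon,\delta)$-LDP if $Q(A\mid z)\le e^\epsilon Q(A\mid z')+\delta$ for all $z,z'$ and all events $A$. It is $\epsilon$-LDP if $\delta=0$. In a noninteractive protocol, each user applies one such randomizer, with standard Borel output. The randomizers may depend on the user, on $n$, and on a public seed independent of the data.

Put $\kappa=\tanh(\epsilon/2)$, which is of order $\min(\epsilon,1)$. The following mechanism is classical (Duchi et al., 2018).

**Proposition 2.2 (One-bit mechanism).** Draw a function $\psi:\mathcal Z\to[-1,1]$ independently of the record $z$. Then draw $\zeta\in\{-1,1\}$ with $\mathbb P(\zeta=1\mid\psi,z)=(1+\kappa\psi(z))/2$. The release $(\psi,\zeta)$ is $\epsilon$-LDP.

Indeed, all likelihood ratios are at most $(1+\kappa)/(1-\kappa)=e^\epsilon$.

Our *Fourier release* uses, independently for each user,

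$$\psi(u,y)=y^\eta\cos(\omega^\top u+\phi),\qquad\omega\mid t\sim\mathcal N(0,tI_{p+1}).\tag{3}$$

Here $\eta$ is uniform on $\{0,1\}$ and $\phi$ is uniform on $[0,2\pi]$, independently of each other and of $(t,\omega)$. The variable $\log t$ has density

$$\varpi(\lambda)=\tfrac13\Big[\chi(\lambda)+\chi(\lambda-\Lambda)+\Lambda^{-1}\chi(\lambda/\Lambda)\Big],\qquad\chi(\lambda)=\frac1{\pi(1+\lambda^2)},\tag{4}$$

where $\Lambda=2\log D$ and $D=1+\lceil(\kappa^2n)^{1/p}\rceil$. A report takes $O(p)$ arithmetic operations and does not involve the loss. The first term of (4), which does not depend on $n$, suffices for all our $1/n$ rates. The other two serve rougher losses.

## 3 Privacy as a Spectral Transform

### 3.1 Spherical Harmonics: a Tool for One-Bit Releases

Let $N_m$ be the dimension of the space of spherical harmonics of degree $m$ on $\mathbb S^p$. Let $P_m$ be the associated Gegenbauer polynomial, normalized by $P_m(1)=1$. Let $V_m$ be the space of functions on $\mathcal Z$ that are spherical harmonics of degree $m$ for each label. Its dimension is $d_m=2N_m$.

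For $f:\mathcal Z\to\mathbb R^k$, we write $f_m$ for the coordinatewise projection of $f$ on $V_m$. A *spectrum* is a sequence $w=(w_m)_{m\ge0}$ of positive numbers with sum one. We set

$$\alpha_m(f)=\sqrt{d_m}\,\|f_m\|_2,\qquad\|f\|_w^2=\sum_m\frac{\alpha_m(f)^2}{w_m},\qquad\|f\|_\star^2=\sum_m\tau_m\,\alpha_m(f)^2,$$

where $\tau_m=(m+1)\log^2(m+2)$. The addition formula gives $\|f_m\|_\infty\le\alpha_m(f)$. For continuous $f$, Cauchy–Schwarz then gives

$$\|f\|_\infty\le\sum_m\alpha_m(f)\le\|f\|_w.\tag{5}$$

**Definition 3.1 (Spherical release).** A one-bit release is *spherical with spectrum $w$* if

$$2\,\mathbb E[\psi(z)\psi(z')]=K_w(z,z'):=\mathbf 1\{y=y'\}\sum_mw_mP_m(u^\top u').$$

Its *transform* is $\mathbb K[f](z)=\int K_w(z,z')f(z')\,d\upsilon(z')$.

The transform is the expectation, given $z$, of the statistic $(2\zeta/\kappa)\int\psi f\,d\upsilon$. It plays the role that the Weierstrass transform plays for Gaussian noise. By the addition formula, it multiplies $V_m$ by $w_m/d_m$.

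Every spectrum can be realized up to a constant.

**Proposition 3.2 (Realizing a spectrum).** For every spectrum $w$, there is a spherical release whose spectrum is at least $(2/\pi)w$.

The proof is in Appendix B.2.

### 3.2 Spectrum of the Fourier Release

A task-agnostic release should put substantial weight on every degree. The Fourier release does so uniformly in the dimension.

**Theorem 3.3 (Spectrum of the Fourier release).** The release (3) is spherical. Its spectrum satisfies $w_0\ge c$ and, for $m\ge1$,

$$w_m=\Big(\frac1m+\frac1{m+p-1}\Big)\,\mathbb E\,\varpi\Big(\log\frac G{2B}\Big)\ \ge\ \frac cm\,\varpi\Big(\log\frac{m(m+p)}p\Big),\tag{6}$$

where $G\sim\mathrm{Gamma}(m)$ and $B\sim\mathrm{Beta}(p/2,m+p/2)$ are independent. In particular, $w_m\ge c/\tau_m$ for all $m$, and $\|f\|_w\le C\|f\|_\star$.

*Sketch of proof.* Given $t$, the kernel is Gaussian. Rodrigues' formula turns the integral over $t$ of each harmonic coefficient into a Gamma–Beta integral. See Appendix B.1.

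## 4 Gaussian Noise in Risk Minimization

We now explain why we do not keep the release of Dufraiche et al. (2026). It consists of $\tilde x\sim\mathcal N(x,\sigma^2I_p)$, with $\sigma^2=8\log(1.25/\delta)/\epsilon_x^2$, and of a randomized response on $y$.

Their class $\Phi_{M,a}$ consists of the smooth functions on $\mathbb R^p$ such that $|f(x)|\le Me^{a\|x\|^2}$ and $|\Delta^jf(x)|\le A_x(4a)^jj!$ for all $j$. They assume that $\ell$ and the coordinates of $\nabla_\theta\ell$ belong to this class, with $a<1/(4\sigma^2)$. Their constant $C_\ell$ is the supremum of $\|\nabla_\theta\ell\|$ and of

$$\Big\|\sum_j\frac{(-v/2)^j}{j!}\Delta_x^j\nabla_x\nabla_\theta\ell\Big\|$$

over $\theta$, $y$, $0<v<\sigma^2$, and $x$ in the feature domain.

**Theorem 4.1 (Gaussian releases miss the parametric rate).** Let $p=2$ and $\Theta=[-1,1]$. There is a loss $\ell(\theta,x,y)=\theta^2/2-\theta f(x)$ such that $\ell,\partial_\theta\ell\in\Phi_{2,a}$ for every $a>0$, and $C_\ell<\infty$ for every $\sigma$. For every $\sigma>0$ and all large $n$, every estimator based on $n$ Gaussian releases satisfies

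$$\sup_{\mathcal D}\mathbb E|\hat\theta-\theta^*|^2\ge\frac1n\exp\Big(\frac{\log n}{\log\log n}\Big).$$

*Sketch of proof.* The function $f$ is a series of Bessel modes. Their Laplacians are small, while their angular frequencies are hard to detect through Gaussian noise. See Appendix C.

The last factor exceeds every power of $\log n$, so (1) does not hold as stated. The gap is in Lemma D.2 of Dufraiche et al. (2026), where a Gaussian integral over $\mathbb R^p$ is bounded by a supremum over the bounded feature domain. Corollary 5.4 below learns this same loss at rate $O(1/n)$.

## 5 Bias Correction

The transform of a spherical release can be inverted one degree at a time.

**Theorem 5.1 (Unbiasedness and second moment).** Consider a spherical release with spectrum $w$. Let $f:\mathcal Z\to\mathbb R^k$ be continuous, with $\|f\|_w<\infty$. The series

$$\widehat f(\psi,\zeta)=\frac{2\zeta}\kappa\sum_m\frac{d_m}{w_m}\int\psi f_m\,d\upsilon\tag{7}$$

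converges in mean square. For every $z\in\mathcal Z$,

$$\mathbb E[\widehat f\mid z]=f(z),\qquad\mathbb E[\|\widehat f\|^2\mid z]=\frac2{\kappa^2}\|f\|_w^2.$$

The proof is in Appendix D.1. We apply (7) to a function $h_\theta$, which is either the gradient $F_\theta$ or an approximation of it.

**Algorithm 1: Inverse Spectral Private SGD (ISP-SGD)**

1. **Input:** reports $(\psi_i,\zeta_i)_{i\le n}$, functions $(h_\theta)_{\theta\in\Theta}$, a constant $\mu>0$, and $\theta_0\in\Theta$.
2. **For** $i=1,\dots,n$, compute $g_i=\widehat{h_{\theta_{i-1}}}(\psi_i,\zeta_i)$ and set $\theta_i=\Pi_\Theta\big(\theta_{i-1}-\frac2{\mu(i+1)}g_i\big)$, where $\Pi_\Theta$ is the Euclidean projection.
3. **Output:** $\theta_n$.

### 5.1 Convergence Guarantees of ISP-SGD

**Theorem 5.2 (Convergence of ISP-SGD).** Consider a spherical release with spectrum $w$, and let $\mathcal R$ be $\mu$-strongly convex. Let $(h_\theta)$ be a measurable family of continuous functions with $\|F_\theta-h_\theta\|_\infty\le b$ and $\|h_\theta\|_w\le H$ for all $\theta$. Algorithm 1 is $\epsilon$-LDP and, for every $n\ge1$,

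$$\mathbb E\|\theta_n-\theta^*\|^2\le\frac{b^2}{\mu^2}+\frac{8H^2}{\mu^2\kappa^2n}.\tag{8}$$

In particular, for the Fourier release and $h_\theta=F_\theta$,

$$\mathbb E\|\theta_n-\theta^*\|^2\le\frac{C\sup_\theta\|F_\theta\|_\star^2}{\mu^2\kappa^2n}.\tag{9}$$

Moreover, suppose that $h_\theta=F_\theta$ and that $\|F_\theta\|_w\le H(\theta)$ for a continuous function $H(\cdot)$ independent of $n$. Then, uniformly over distributions with $\mu$-strongly convex risk,

$$n\,\mathbb E\|\theta_n-\theta^*\|^2\le\frac{8H(\theta^*)^2}{\mu^2\kappa^2}+o(1).\tag{10}$$

*Sketch of proof.* We insert Theorem 5.1 in the SGD recursion, with the step sizes of Lacoste-Julien et al. (2012). Theorem 3.3 then gives (9). See Appendix D.2.

We next express this guarantee in terms of ordinary smoothness.

**Definition 5.3 (Regularity of order $s$).** A loss of $(x,y)$ is *$(s,L)$-regular* if $\|\nabla_\theta\ell\|\le L$ and the following holds for all $\theta$, $y$ and $m\ge0$. On the unit ball, $x\mapsto\nabla_\theta\ell(\theta,x,y)$ is uniformly within $L(m+1)^{-s}$ of a polynomial map of degree at most $m$.

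By Jackson's theorem, this holds for some $L$ whenever the gradient has bounded Hölder norm of order $s$ in $x$, uniformly in $\theta$. Define

$$\rho_s(N)=\begin{cases}N^{-1}&\text{if }s>p/2,\\N^{-1}\log^2(2N)&\text{if }s=p/2,\\N^{-2s/p}&\text{if }0<s<p/2.\end{cases}$$

**Corollary 5.4 (All orders of smoothness from one release).** Let the loss be $(s,L)$-regular, let $\mathcal R$ be $\mu$-strongly convex, and let $\kappa^2n\ge1$. With the Fourier release and suitable polynomials $h_\theta$,

$$\mathbb E\|\theta_n-\theta^*\|^2\le C_{p,s}\frac{L^2}{\mu^2}\,\rho_s(\kappa^2n).$$

The proof is in Appendix D.3. The release does not depend on $s$, $L$ or $k$. Every loss of Dufraiche et al. (2026) whose derivatives in $x$ are bounded on the ball uniformly in $\theta$ falls in the first case.

### 5.2 Application to Generalized Linear Models

For losses given by power series, the norm can be bounded with no factor depending on the dimension. This allows a direct comparison with Gaussian noise.

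**Proposition 5.5 (Cost of each degree).** Suppose that $f(x,y)=\sum_mT_{m,y}[x^{\otimes m}]$ on the unit ball, with symmetric $\mathbb R^k$-valued tensors $T_{m,y}$. Put $\|T_m\|^2=\sum_y\|T_{m,y}\|_{\mathrm F}^2$.

1. For the Fourier release, $\|f\|_w^2\le C\sum_m\tau_m\|T_m\|^2$.
2. Every estimator $\tilde f$ based on a Gaussian release and unbiased on the ball satisfies
$$\sum_y\mathbb E[\|\tilde f\|^2\mid x=0,y]\ge\sum_mm!\,\sigma^{2m}\|T_m\|^2.$$

Thus, for $\epsilon\le1$, degree $m$ costs $O(\tau_m/\epsilon^2)$ instead of $m!\,(8\log(1.25/\delta)/\epsilon_x^2)^m$. The proof and the details of Example 2 are in Appendix D.4. In both examples, $\|\theta\|\le R$ on $\Theta$, with $R\ge1$.

**Example 1 (Quadratic loss).** For $\ell=\frac12(y\theta^\top x-1)^2$, the only nonzero terms have $\|T_1\|^2=2p$ and $\|T_2\|^2\le2pR^2$. The error is at most $CpR^2/(\mu^2\kappa^2n)$. The value of $C_\ell^2$ given for this loss by Dufraiche et al. (2026) is of order $p^2R^2$.

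**Example 2 (Exponential loss).** For $\ell=e^{-y\theta^\top x}$, there is also a closed-form correction. Let $\vartheta=(\theta,0)$ and $I=[R,R+\sqrt R]$, and put

$$\tilde\ell(\theta)=\frac{2\zeta\,\mathbf 1\{t\in I\}}{\kappa\,\mathbb P(t\in I)}\,e^{t/2+\|\theta\|^2/(2t)}\sum_{y'=\pm1}(y')^\eta\cos\Big(\phi-\frac{y'\omega^\top\vartheta}t\Big).$$

The scale $t$ is independent of the data and is published with $\psi$. The gradient $\nabla\tilde\ell(\theta)$ is unbiased and costs $O(p)$ operations. Using it in Algorithm 1 gives

$$\mathbb E\|\theta_n-\theta^*\|^2\le\frac{C\,e^{2R}(1+p/R)\sqrt R\,\log^2(R+1)}{\mu^2\kappa^2n}.$$

In comparison, the IWP gradient has second moment at least $p\sigma^2e^{\sigma^2\|\theta\|^2}$ at $x=0$.

## 6 Lower Bounds

### 6.1 Every Protocol Has a Spectrum

In this subsection, features have unit norm, so records range over all of $\mathcal Z$. We call $(\ell,\mathcal D)$ a *smooth problem* if:

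- $\nabla^2_\theta\ell$ exists and is jointly continuous;
- $\mu I\preceq\nabla^2\mathcal R\preceq\mathcal KI$ with $\mu>0$, and $\theta^*$ is interior to $\Theta$;
- $\mathcal D$ has a density with respect to $\upsilon$ that is bounded away from zero.

The group $\mathcal G=O(p+1)\times\{-1,1\}$ acts on $\mathcal Z$ by transforming the features and flipping the label. A task-agnostic protocol has to serve every transformed copy of a problem. We therefore draw $z_1,\dots,z_n$ from a distribution $\mathcal D'$ close to $\mathcal D$, and give the users the records $\mathsf gz_i$ for some $\mathsf g\in\mathcal G$. The estimator is a measurable function of $\mathsf g$, the seed and the reports, and may depend on $\ell$ and $\mathcal D$. The *local error constant* of a sequence of protocols is

$$\mathcal E(\ell,\mathcal D)=\lim_{r\to0}\ \limsup_{n\to\infty}\ n\inf_{\hat\theta}\ \sup_{\mathsf g\in\mathcal G,\ \mathrm{TV}(\mathcal D',\mathcal D)\le r}\mathbb E\|\hat\theta-\theta^*(\mathcal D')\|^2.$$

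**Theorem 6.1 (Problem-by-problem bounds).**

1. For every sequence of noninteractive $\epsilon$-LDP protocols, there is a spectrum $w$ such that, on all smooth problems,
$$\mathcal E(\ell,\mathcal D)\ge\frac{\|F_{\theta^*}\|_w^2}{9\mathcal K^2(e^\epsilon-1)^2}\ge\frac{\big(\sum_m\alpha_m(F_{\theta^*})\big)^2}{9\mathcal K^2(e^\epsilon-1)^2}.$$
2. For every spectrum $w$, there is a spherical release such that
$$\mathcal E(\ell,\mathcal D)\le\frac{4\pi\|F_{\theta^*}\|_w^2}{\mu^2\kappa^2}$$
on all smooth problems for which $\theta\mapsto\|F_\theta\|_w$ is finite and continuous.

*Sketch of proof.* Privacy limits the variance of each likelihood as a function of the record. The spectrum records how this variance is divided among the degrees. Schur orthogonality converts it into a bound on Fisher information. See Appendix E.1.

For $\epsilon\le1$, the two bounds differ by $O(\mathcal K^2/\mu^2)$, in every dimension. Three consequences follow.

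- The condition $\sum_m\alpha_m(F_{\theta^*})<\infty$ is necessary for a uniform rate $1/n$. The condition $\sup_\theta\sum_m\tau_m\alpha_m(F_\theta)^2<\infty$ is sufficient.
- No protocol satisfies (9) with weights $O(m\log m)$ in place of $\tau_m$. Indeed, apply part 1 to $\ell=\frac12(\theta-f(z))^2$ on $[-1,1]$, with $\mathcal D=\upsilon$, $f\in V_m$ and $\alpha_m(f)=1$. Such weights would force $1/w_m=O(m\log m)$, which contradicts $\sum_mw_m=1$.
- If the gradient is a polynomial of degree at most $M$ in the features, then by (10) the Fourier release is within a factor $C\tau_M\mathcal K^2/\mu^2$ of every protocol, whatever $p$ and $k$.

For a loss of the form $f(y\theta^\top u)$ on a centered ball $\Theta$, the action of $\mathsf g$ is absorbed by an isometry of $\Theta$. Part 1 then also bounds the worst-case error of protocols designed for that one loss.

### 6.2 Knowing the Loss Does Not Improve the Minimax Rate

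We return to features in the unit ball. The next bound is nonasymptotic and allows $\delta>0$.

**Theorem 6.2 (Optimality of Corollary 5.4).** For all $p\ge1$ and $s>0$, there are $k$, $L$ and an $(s,L)$-regular loss on $\Theta=[-1,1]^k$ with the following properties. The loss is $\frac12$-strongly convex and $\frac32$-smooth in $\theta$. For all $\epsilon\le1$, $n\ge\epsilon^{-2}$ and $\delta\le1/(16n)$, every noninteractive $(\epsilon,\delta)$-LDP protocol, even one designed for this loss, satisfies

$$\sup_{\mathcal D}\mathbb E\|\hat\theta-\theta^*\|^2\ge c_{p,s}\,\rho_s(\epsilon^2n).$$

*Sketch of proof.* Records with label $-1$ select a small region of $\Theta$. In that region, the minimizer depends on particular frequencies of the records with label $1$. The randomizers are fixed before the region is known, and cannot measure all frequencies well. This selection device is in the spirit of the masked parities of Kasiviswanathan et al. (2011). See Appendix E.2.

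Interactive SGD learns this loss at rate $O(1/(\epsilon^2n))$. So, when $k$ is a sufficiently large constant, interaction improves the minimax rate if $s\le p/2$. Above this threshold, one task-agnostic bit already gives the interactive rate.

## 7 Conclusion

One pure $\epsilon$-LDP bit per example gives the rate $1/(\epsilon^2n)$ for a class of losses much larger than the one accessible to the inverse Weierstrass transform. The smoothness threshold $p/2$ is sharp, as are the rates at and below it. The form of the constant is shared by all noninteractive $\epsilon$-LDP protocols.

Some questions remain. Theorem 6.1 is asymptotic, concerns unit-norm features, and leaves a squared condition number. Our lower bounds match only for $\epsilon\le1$. Finally, we do not bound the cost of evaluating (7) for a general loss.

## Impact Statement

This work is theoretical. It may help data holders publish reusable private data without committing to a future analysis.

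## Appendix A: Definitions and Theorems

**Spherical harmonics** (Dai and Xu, 2013). Write $(a)_m=a(a+1)\cdots(a+m-1)$. Then $N_0=1$ and

$$N_m=\frac{2m+p-1}{m+p-1}\cdot\frac{(p)_m}{m!}\le C_pm^{p-1}\qquad(m\ge1).$$

The spaces $V_m$ form an orthogonal decomposition of $L^2(\upsilon)$. Polynomials of degree at most $M$ in $u$ lie in $V_0+\dots+V_M$. The *addition formula* says that $d_m\mathbf 1\{y=y'\}P_m(u^\top u')$ is the reproducing kernel of $V_m$.

For $u'$ uniform on the sphere, $\xi=u^\top u'$ has the law of $1-2Y$ with $Y\sim\mathrm{Beta}(p/2,p/2)$, and $\mathbb EP_m(\xi)^2=1/N_m$. *Rodrigues' formula* and $m$ integrations by parts give, for smooth $q$,

$$\mathbb E[q(\xi)P_m(\xi)]=\frac{\mathbb E[q^{(m)}(\xi)(1-\xi^2)^m]}{2^m(p/2)_m}.\tag{11}$$

**Schoenberg's theorem** (1942). A continuous positive semidefinite kernel on $\mathbb S^p$ that depends only on $u^\top u'$ equals $\sum_ma_mP_m(u^\top u')$, with nonnegative summable coefficients.

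**Schur orthogonality.** The parts of $V_m$ that are even and odd in $y$ each have dimension $N_m$. Over all $m$, these are pairwise inequivalent, absolutely irreducible representations of $\mathcal G$. Let $\mathsf g$ be Haar distributed. For $\nu,q$ in one such space, $\mathbb E\langle\nu,q\circ\mathsf g\rangle^2=\|\nu\|_2^2\|q\|_2^2/N_m$, and terms from different spaces are uncorrelated. Hence, for vector-valued $\nu$ and scalar $q$,

$$\mathbb E_{\mathsf g}\Big\|\int\nu(z)q(\mathsf gz)\,d\upsilon(z)\Big\|^2\le\sum_m\frac2{d_m}\|\nu_m\|_2^2\|q_m\|_2^2.\tag{12}$$

**Two-point bound.** If two parameters are $2\Delta$ apart and the laws of the observations are within $1/2$ in total variation, then every estimator has mean squared error at least $\Delta^2/4$ at one of them. We also use $\mathrm{TV}^2\le\mathrm{KL}/2$ and $\mathrm{KL}\le\chi^2$.

## Appendix B: The Spectral Transform

### B.1 Spectrum of the Fourier Release – Proof of Theorem 3.3

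Averaging over $\eta,\phi,\omega$ gives

$$2\,\mathbb E[\psi(z)\psi(z')\mid t]=\mathbf 1\{y=y'\}e^{-t\|u-u'\|^2/2}=\mathbf 1\{y=y'\}e^{-t(1-u^\top u')}.\tag{13}$$

By Schoenberg's theorem, $e^{-t(1-\xi)}=\sum_ma_m(t)P_m(\xi)$ with $a_m(t)\ge0$ and $\sum_ma_m(t)=1$. So the kernel is $K_w$, with $w_m=\mathbb Ea_m(t)$. By Jensen's inequality $a_0(t)\ge e^{-t}$. Since $\mathbb P(t\le1)\ge1/3$, we get $w_0\ge\mathbb Ee^{-t}\ge1/(3e)$.

**The identity in (6).** Let $m\ge1$. Since $1-\xi^2=4Y(1-Y)$, formula (11) gives

$$a_m(t)=\frac{N_m}{(p/2)_m}\,\mathbb E\big[(2tY)^me^{-2tY}(1-Y)^m\big].$$

Integrate against $\varpi(\log t)\,dt/t$ and substitute $G=2tY$:

$$w_m=\frac{N_m(m-1)!}{(p/2)_m}\,\mathbb E\Big[(1-Y)^m\,\varpi\Big(\log\frac G{2Y}\Big)\Big].$$

We have $\mathbb E(1-Y)^m=(p/2)_m/(p)_m$, and weighting the law of $Y$ by $(1-Y)^m$ gives the law of $B$. The resulting prefactor is

$$\frac{N_m(m-1)!}{(p)_m}=\frac{2m+p-1}{m(m+p-1)}=\frac1m+\frac1{m+p-1}.$$

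**The inequality in (6).** Let $X\sim\mathrm{Gamma}(a)$ with $a\ge1/2$. Markov's inequality gives $\mathbb P(X>e^5a)\le e^{-5}$, and Chernoff's bound gives $\mathbb P(X<e^{-5}a)\le e^{-4a}\le e^{-2}$. Thus

$$\mathbb P(|\log(X/a)|>5)<1/6.\tag{14}$$

Write $B=G'/G''$, where $G'$ and $G''$ are dependent Gamma variables with shapes $p/2$ and $m+p$. Apply (14) to $G,G',G''$. With probability at least $1/2$, the variable $\log(G/(2B))$ is within $15$ of $\log(m(m+p)/p)$.

Since $1+(\lambda+h)^2\le2(1+\lambda^2)(1+h^2)$ and $\Lambda\ge1$, we have

$$\varpi(\lambda+h)\ge\frac{\varpi(\lambda)}{2(1+h^2)}.\tag{15}$$

The inequality in (6) follows. Finally, $\varpi\ge\chi/3$ and $1\le m(m+p)/p\le(m+1)^2$, so $w_m\ge c/\tau_m$. ∎

### B.2 Realizing a Spectrum – Proof of Proposition 3.2

Draw $m$ from $w$, and then a standard Gaussian element $\Gamma$ of the space of spherical harmonics of degree $m$. Put $\psi(u,y)=2^{-1/2}y^\eta\operatorname{sign}\Gamma(u)$. The correlation of $\Gamma(u)$ and $\Gamma(u')$ is $P_m(u^\top u')$. The arcsine formula for Gaussian signs gives

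$$2\,\mathbb E[\psi(z)\psi(z')]=\mathbf 1\{y=y'\}\sum_mw_m\frac2\pi\arcsin P_m(u^\top u').$$

This kernel equals one on the diagonal. The power series of $\arcsin v-v$ has nonnegative summable coefficients, and products of positive semidefinite kernels are positive semidefinite. By Schoenberg's theorem, the coefficient of $P_m$ in the sum is at least $2w_m/\pi$. ∎

## Appendix C: Gaussian Releases – Proof of Theorem 4.1

**The loss.** Let $s_m=\sqrt{\log(m+2)}$ and $\lambda_m=\sqrt{ms_m}$. In polar coordinates $(r,\varphi)$, put

$$f=\sum_{m\ge1}2^{-m}U_m,\qquad U_m(x)=J_m(\lambda_mr)\cos m\varphi=\frac{i^{-m}}{2\pi}\int_0^{2\pi}e^{i\lambda_m(x_1\cos\gamma+x_2\sin\gamma)}\cos m\gamma\,d\gamma,$$

where $J_m$ is the Bessel function. The integral shows that derivatives of $U_m$ of order $j$ are bounded by $\lambda_m^j$, and that $\Delta U_m=-\lambda_m^2U_m$. So $|f|\le1$, $f$ is smooth, and the series can be differentiated termwise.

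We use the standard bound $|J_m(v)|\le(v/2)^m/m!$ for $v\ge0$. The Bessel recurrences give $\|\nabla U_m\|\le\lambda_m(|J_{m-1}|+|J_{m+1}|)(\lambda_mr)$. For every $A>0$, uniformly on bounded sets, we therefore have

$$e^{A\lambda_m^2}\big(|U_m|+\|\nabla U_m\|\big)\le\exp\big(-\tfrac12m\log m+o(m\log m)\big),$$

which is summable.

Since $\lambda^{2j}\le(4a)^jj!\,e^{\lambda^2/(4a)}$, the choice $A=1/(4a)$ proves that $\ell,\partial_\theta\ell\in\Phi_{2,a}$. The series defining $C_\ell$ is bounded by $\sum_me^{\sigma^2\lambda_m^2/2}\|\nabla U_m\|$, so $C_\ell<\infty$.

**Two distributions.** Fix $m$ and $0<\xi\le1/2$. Under $\mathcal D_\pm$, the label is $1$ and $x$ lies on the circle of radius $r=s_m^{-1/2}\le1$, with angular density $(1\pm\xi\cos m\varphi)/(2\pi)$. The minimizers are

$$\theta^*_\pm=\mathbb E_\pm f=\pm\tfrac\xi2\,2^{-m}J_m(\sqrt m).$$

The series of $J_m(\sqrt m)$ is alternating with decreasing terms, so $J_m(\sqrt m)\ge\frac34(\sqrt m/2)^m/m!$. Since $m^m\ge m!$,

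$$|\theta^*_\pm|\ge\frac{3\xi}{8\cdot4^m\sqrt{m!}}.\tag{16}$$

**Their divergence.** Only $\tilde x$ carries information. Its density given $x$, relative to $\mathcal N(0,\sigma^2I)$, is $\mathsf L_x=\exp(x^\top\tilde x/\sigma^2-r^2/(2\sigma^2))$. Under this reference law, $\mathbb E[\mathsf L_x\mathsf L_{x'}]=e^{x^\top x'/\sigma^2}$. By Jensen's inequality, the relative density of $\tilde x$ under $\mathcal D_-$ is at least $\frac12e^{-1/(2\sigma^2)}$. For one release, this gives

$$\chi^2\le8\xi^2e^{1/(2\sigma^2)}\iint e^{r^2\cos(\varphi-\varphi')/\sigma^2}\cos m\varphi\,\cos m\varphi'\,\frac{d\varphi\,d\varphi'}{4\pi^2}.$$

Expand the exponential. The terms of order less than $m$ integrate to zero, and the others sum to at most $e^{1/\sigma^2}(r/\sigma)^{2m}/m!$. Hence

$$\chi^2\le\frac{8\xi^2e^{3/(2\sigma^2)}}{n_m},\qquad n_m=m!\,(\sigma^2s_m)^m.$$

**Conclusion.** Take the largest $m$ with $n_m\le n$, and set $\xi^2=e^{-3/(2\sigma^2)}n_m/(16n)$. Then $n\chi^2\le1/2$, so the laws of the $n$ releases are within $1/2$ in total variation. By (16) and the two-point bound, the error is at least

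$$\frac{c_\sigma}n\Big(\frac{\sigma^2s_m}{16}\Big)^m.$$

Since $\log n_m\sim m\log m$, we have $m\sim\log n/\log\log n$. The claim follows because $s_m\to\infty$. ∎

## Appendix D: Bias Correction Proofs

### D.1 Inverse of the Transform – Proof of Theorem 5.1

Put $X_m=(d_m/w_m)\int\psi f_m\,d\upsilon$. Since $\mathbb K[f_m]=(w_m/d_m)f_m$, Definition 3.1 gives

$$\mathbb E[\psi(z)X_m]=\tfrac12f_m(z),\qquad\mathbb E\langle X_m,X_l\rangle=\mathbf 1\{m=l\}\frac{\alpha_m(f)^2}{2w_m}.$$

So $\sum_mX_m$ converges in mean square and has second moment $\|f\|_w^2/2$. By (5), $\sum_mf_m$ converges uniformly to $f$. The two formulas follow from $\mathbb E[\zeta\mid\psi,z]=\kappa\psi(z)$ and $\zeta^2=1$. ∎

For a measurable family $(h_\theta)$, the partial sums in (7) are jointly measurable and converge in mean square for each $\theta$. The limit therefore has a jointly measurable version, which is the one used in Algorithm 1.

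### D.2 Convergence of ISP-SGD – Proof of Theorem 5.2

Privacy follows from Proposition 2.2 by post-processing.

**A recursion.** Let $e_i=\mathbb E\|\theta_i-\theta^*\|^2$ and $\gamma_i=2/(\mu(i+1))$. Strong convexity and optimality of $\theta^*$ give $\langle\nabla\mathcal R(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$. By Theorem 5.1, the mean of $g_i$ given the past is within $b$ of $\nabla\mathcal R(\theta_{i-1})$. The projection is a contraction and $2bv\le\mu v^2+b^2/\mu$, so

$$e_i\le(1-\gamma_i\mu)e_{i-1}+\gamma_ib^2/\mu+\gamma_i^2\,\mathbb E\|g_i\|^2.$$

**Summation.** Multiplying by $i(i+1)$ gives

$$i(i+1)e_i\le(i-1)i\,e_{i-1}+\frac{2ib^2+4\,\mathbb E\|g_i\|^2}{\mu^2}.$$

Summing over $i$, we obtain

$$e_n\le\frac{b^2}{\mu^2}+\frac4{\mu^2n(n+1)}\sum_{i=1}^n\mathbb E\|g_i\|^2.\tag{17}$$

Theorem 5.1 gives $\mathbb E\|g_i\|^2\le2H^2/\kappa^2$, which proves (8). Theorem 3.3 then gives (9).

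**The local constant.** By uniform continuity, for each $\xi>0$ there is $C_\xi$ such that $H(\theta)^2\le H(\theta')^2+\xi+C_\xi\|\theta-\theta'\|^2$ on $\Theta\times\Theta$. Hence

$$\mathbb E\|g_i\|^2\le2\kappa^{-2}\big(H(\theta^*)^2+\xi+C_\xi e_{i-1}\big).$$

By (8), $e_i=O(1/i)$ uniformly in $\mathcal D$. Insert this in (17) with $b=0$, and let $n\to\infty$ and then $\xi\to0$. This proves (10). ∎

### D.3 Finite Smoothness – Proof of Corollary 5.4

Constants here depend on $p$ and $s$. For each label, let $h_\theta$ be a polynomial of degree at most $D$ within $b=2L(D+1)^{-s}$ of $F_\theta$. Taking the first one in an enumeration of polynomials with rational coefficients makes this choice measurable. Write $h=h_\theta$.

Let $2^j\le D$. Some polynomial of degree less than $2^j$ is within $L2^{-js}$ of $F_\theta$, and so within $3L2^{-js}$ of $h$. It has no component of degree $2^j$ or more. Therefore

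$$\sum_{m\ge2^j}\|h_m\|_2^2\le9L^24^{-js}.$$

For $m\ge1$, we have $|\log(m(m+p)/p)-2\log m|\le\log(2p)$. By (6) and (15), $d_m/w_m\le Cm^p/\varpi(2\log m)$. Using the three terms of (4) in turn, for $1\le m\le D$,

$$\frac{d_m}{w_m}\le Cm^p\min\{1+\log^2m,\ 1+\log^2(D/m),\ \log D\}.$$

Degree zero contributes at most $CL^2$. Summing over dyadic blocks gives

$$\|h\|_w^2\le CL^2\sum_{0\le j\le\log_2D}2^{j(p-2s)}\min\{1+j^2,\ 1+(\log_2D-j)^2,\ \log D\}.$$

The sum is $O(1)$ if $s>p/2$, by the first entry of the minimum. It is $O(D^{p-2s})$ if $s<p/2$, by the second entry. It is $O(\log^2D)$ if $s=p/2$, by the third. Since $D^p$ is of order $\kappa^2n$, (8) gives the result. ∎

### D.4 Power Series and Generalized Linear Models

**Proof of Proposition 5.5, part 1.** By (13),

$$K_w(z,z')=\mathbf 1\{y=y'\}\sum_mv_m(u^\top u')^m,\qquad v_m=\mathbb E[e^{-t}t^m/m!].$$

We have $v_0\ge1/(3e)$. For $m\ge1$, $v_m=m^{-1}\mathbb E\varpi(\log G)$ with $G\sim\mathrm{Gamma}(m)$. By (14) and (15), $v_m\ge c/\tau_m$.

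By Mercer's theorem, $\|\cdot\|_w$ is the norm of the reproducing kernel Hilbert space of $K_w$. The display shows that $K_w$ has the feature map $\Xi(z)=\mathbf e_y\otimes\bigoplus_m\sqrt{v_m}\,u^{\otimes m}$, where $\mathbf e_{-1},\mathbf e_1$ are orthonormal. A function $\langle A,\Xi(\cdot)\rangle$ has norm at most $\|A\|$ in that space. Apply this to each coordinate of $f$, with the tensors $T_{m,y}/\sqrt{v_m}$ padded by zeros. We get $\|f\|_w^2\le\sum_m\|T_m\|^2/v_m$.

**Part 2.** We may assume that the second moments are finite. Fix $y$ and average $\tilde f$ over everything except $\tilde x$, which does not increase its second moment. Expand the result in Hermite tensors as $\sum_mA_m[\mathrm{He}_m(\tilde x/\sigma)]$. Its mean at $x$ is $\sum_mA_m[(x/\sigma)^{\otimes m}]$, so unbiasedness forces $A_m=\sigma^mT_{m,y}$. Its second moment at $x=0$ is $\sum_mm!\|A_m\|_{\mathrm F}^2$. ∎

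**Exponential loss.** As in (13),

$$2\,\mathbb E\Big[\psi(u,y)\sum_{y'}(y')^\eta\cos\big(\phi-y'\omega^\top\vartheta/t\big)\,\Big|\,t\Big]=e^{-t\|u+y\vartheta/t\|^2/2}=e^{-t/2-\|\theta\|^2/(2t)}\,e^{-y\theta^\top x}.$$

So $\tilde\ell$ is unbiased. For $t\in I$, we have $t+R^2/t=2R+(t-R)^2/t\le2R+1$. Hence

$$\|\nabla\tilde\ell(\theta)\|\le\frac{Ce^R\,\mathbf 1\{t\in I\}}{\kappa\,\mathbb P(t\in I)}\Big(1+\frac{\|\omega\|}t\Big).$$

This bound justifies differentiation under the expectation. We also have $\mathbb E[\|\omega\|^2\mid t]=(p+1)t$, and $\varpi\ge\chi/3$ gives $\mathbb P(t\in I)\ge c/(\sqrt R\log^2(R+1))$. The stated rate follows from (17) with $b=0$.

For $y=1$, the mean of the IWP gradient given $\tilde x$ is $-(\tilde x+\sigma^2\theta)e^{-\theta^\top\tilde x-\sigma^2\|\theta\|^2/2}$. At $x=0$, completing the square shows that its second moment is $(p\sigma^2+\sigma^4\|\theta\|^2)e^{\sigma^2\|\theta\|^2}$. Jensen's inequality gives the comparison in Example 2.

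## Appendix E: Lower Bound Proofs

### E.1 Problem-by-Problem Bounds – Proof of Theorem 6.1

Bounding the Fisher information of private reports and applying the van Trees inequality is a known method (Barnes et al., 2020). We carry it out degree by degree. A bar denotes centering: $\bar q=q-\int q\,d\upsilon$.

**The spectrum of a protocol.** Fix the seed. Let $q_i(o,z)$ be a jointly measurable density of the report $o$ of user $i$, relative to its law at a fixed record. We write $do$ for this reference law. Put $\underline q_i(o)=\operatorname{ess\,inf}_zq_i(o,z)$, with respect to $\upsilon$. Then $\int\underline q_i\,do\le1$.

By privacy and Fubini's theorem, for almost every $o$, we have $\underline q_i(o)>0$ and $q_i(o,\cdot)$ lies almost everywhere in $[\underline q_i(o),e^\epsilon\underline q_i(o)]$. Its variance under $\upsilon$ is thus at most $(e^\epsilon-1)^2\underline q_i(o)^2/4$. By Parseval's identity, the numbers

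$$b_m^{(n)}=\frac4{n(e^\epsilon-1)^2}\sum_{i=1}^n\mathbb E_{\mathrm{seed}}\int\frac{\|(\bar q_i(o,\cdot))_m\|_2^2}{\underline q_i(o)}\,do$$

satisfy $\sum_mb^{(n)}_m\le1$. Choose a subsequence along which $b_m^{(n)}\to b_m$ for every $m$. Then choose a spectrum with $w_m\ge b_m/2+2^{-m-2}$. It depends only on the protocols.

**A parametric family.** Fix a smooth problem and an integer $M$. Put $f=F_{\theta^*}$ and

$$\nu=\sum_{m\le M}\frac{d_m}{w_m}\bar f_m,\qquad S=\sum_{m\le M}\frac{d_m}{w_m}\|\bar f_m\|_2^2.$$

We may assume $S>0$. The function $\nu$ is bounded and has mean zero. For small $\beta\in\mathbb R^k$, the measure $\mathcal D_\beta=\mathcal D-(\beta^\top\nu)\upsilon$ is therefore a probability, and its risk is strongly convex. By the implicit function theorem, its minimizer $\theta(\beta)$ is continuously differentiable, with Jacobian at zero

$$\nabla^2\mathcal R(\theta^*)^{-1}A,\qquad A=\int f\nu^\top d\upsilon=\sum_{m\le M}\frac{d_m}{w_m}\int\bar f_m\bar f_m^\top\,d\upsilon.$$

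The matrix $A$ is positive semidefinite with trace $S$. Hence $\operatorname{div}\theta(0)\ge S/\mathcal K$.

**Fisher information.** Given the seed, $\mathsf g$ and $\beta$, the reports are independent, with densities

$$\mathsf p_i(o)=\int q_i(o,\mathsf gz)\,d\mathcal D_\beta(z)\ge\underline q_i(o).$$

These densities are affine in $\beta$, and $\nabla_\beta\mathsf p_i(o)=-\int\bar q_i(o,\mathsf gz)\nu(z)\,d\upsilon(z)$. Draw $\mathsf g$ from the Haar measure. Draw $\beta$ independently from a product of squared-cosine densities on a small centered cube. This prior vanishes on the boundary and has finite Fisher information $I_0$. By (12),

$$I_n:=\sum_i\mathbb E\int\frac{\|\nabla_\beta\mathsf p_i\|^2}{\mathsf p_i}\,do\le\frac{n(e^\epsilon-1)^2}2\sum_{m\le M}\frac{d_m\|\bar f_m\|_2^2}{w_m}\cdot\frac{b_m^{(n)}}{w_m}.$$

Along the subsequence, $\limsup I_n/n\le(e^\epsilon-1)^2S$.

**The van Trees inequality** (Gill and Levit, 1995). We may assume $\hat\theta\in\Theta$. Let $W$ be the gradient in $\beta$ of the logarithm of the prior density times $\prod_i\mathsf p_i$. Integration by parts in $\beta$ gives $\mathbb E\langle\hat\theta-\theta(\beta),W\rangle=\mathbb E\operatorname{div}\theta(\beta)$. Also $\mathbb E\|W\|^2=I_0+I_n$. By Cauchy–Schwarz,

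$$\mathbb E\|\hat\theta-\theta(\beta)\|^2\ge\frac{(\mathbb E\operatorname{div}\theta(\beta))^2}{I_0+I_n}.$$

For any $r>0$, a small enough cube keeps $\mathcal D_\beta$ within $r$ of $\mathcal D$. Let $n\to\infty$ along the subsequence, then shrink the cube, and then let $M\to\infty$. We obtain

$$\mathcal E(\ell,\mathcal D)\ge\frac{\|\bar f\|_w^2}{\mathcal K^2(e^\epsilon-1)^2}.$$

**Restoring the mean.** Let $a=\int f\,d\upsilon$. Since $\theta^*$ is interior, $\mathbb E_{\mathcal D}f=0$. So $\|a\|\le\|\bar f\|_\infty\le\|\bar f\|_w$ by (5). As $d_0=2$ and $w_0\ge1/4$,

$$\|f\|_w^2=\|\bar f\|_w^2+2\|a\|^2/w_0\le9\|\bar f\|_w^2.$$

Together with (5), this proves part 1.

**Part 2.** Use the release of Proposition 3.2, whose squared norm is at most $(\pi/2)\|\cdot\|_w^2$. Run Algorithm 1 on $F_\theta\circ\mathsf g^{-1}$, which has the same norm as $F_\theta$. Uniformly over $\mathrm{TV}(\mathcal D',\mathcal D)\le r$, the risk is $(\mu-O(r))$-strongly convex and $\|\theta^*(\mathcal D')-\theta^*\|=O(r)$. Apply (10) with this modulus of convexity, and let $r\to0$. ∎

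### E.2 Protocols That Know the Loss – Proof of Theorem 6.2

Constants here depend on $p$ and $s$.

**Removing $\delta$.** We use a standard clipping argument, as in Feldman et al. (2021). Fix the seed and a randomizer, and let $Q_0$ be its output law at a fixed record. For another record, discard the part of the output law that is singular to $Q_0$, and clip the density to $[e^{-\epsilon},e^\epsilon]$. By privacy, this removes mass at most $\delta$ and adds mass at most $\delta$.

After normalization, the law has moved by at most $2\delta$ in total variation, and its density $q(o,z)$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$. Since $\epsilon\le1$, we have $|q-1|\le6.4\epsilon$. For any two data distributions $\mathcal D_\pm$, the modified reports satisfy

$$\chi^2\le e^2\int\Big(\int(q(o,z)-1)\,d(\mathcal D_+-\mathcal D_-)(z)\Big)^2dQ_0(o).\tag{18}$$

Suppose that the sum of these divergences over users, averaged over the seed, is at most $1/8$. The modified transcripts are then within $1/4$ in total variation. The original transcripts are within $1/4+4n\delta\le1/2$, so the two-point bound applies.

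**The case $s>p/2$.** Take $\ell=\theta^2/2-\theta y$, $x=0$, and $\mathbb E_\pm y=\pm\Delta$ with $\Delta=1/(100\epsilon\sqrt n)$. By (18), the sum of divergences is at most $ne^2(12.8\epsilon\Delta)^2\le1/8$. The minimizers are $\pm\Delta$, which proves the claim. From now on, $s\le p/2$.

**Hidden frequencies.** Let $U$ be uniform on $[0,p^{-1/2}]^p$, a cube contained in the unit ball. For vectors $a$ of positive integers, the functions $\mathsf e_a(x)=\cos(2\pi\sqrt p\,a^\top x)$ are centered and orthogonal in $L^2(U)$, with squared norm $1/2$.

For $J\ge1$, let $\mathcal I_J$ be the set of pairs $\iota=(a,\xi)$ with $a\in\{0,\dots,4^J-1\}^p$ and $\xi\in\{-1,1\}^{\{J+1,\dots,2J\}}$. It has $2^{J(2p+1)}$ elements. Put $a(j)=2^j\mathbf 1+(a\bmod2^j)$ and

$$f_\iota=\sum_{j=J+1}^{2J}\xi_j2^{-js}\,\mathsf e_{a(j)},\qquad\nu_\iota=\frac18\sum_{j=J+1}^{2J}\xi_j2^{(j-2J)p/2}\,\mathsf e_{a(j)}.$$

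Then $\|\nu_\iota\|_\infty\le1/2$ and $\|f_\iota\|_\infty\le A2^{-Js}$, where $A=1/(2^s-1)$. By orthogonality,

$$\Delta_J:=\int f_\iota\nu_\iota\,dU=\frac{2^{-Jp}}{16}\sum_{j=J+1}^{2J}2^{j(p/2-s)}.\tag{19}$$

For uniform $\iota$, the signs are independent of each other and of $a$. The vector $a(j)$ is uniform on $\{2^j,\dots,2^{j+1}-1\}^p$, and these sets are disjoint. Bessel's inequality gives, for every $h\in L^2(U)$,

$$\mathbb E_\iota\Big(\int h\nu_\iota\,dU\Big)^2\le\frac{4^{-Jp}}{128}\int h^2\,dU.\tag{20}$$

**The loss.** Fix an integer $d$ with $(d-1)s>2p+1$. Put $k=d+1$ and write $\theta=(\theta',v)\in\mathbb R^d\times\mathbb R$. Let $\Upsilon$ be a smooth function, supported in the unit ball of $\mathbb R^k$, that equals $v$ on the ball of radius $1/2$. Let $A'\ge1$ bound the operator norm of its Hessian, and put $r_J=2AA'2^{-Js}$.

For a large enough $J_0$, we choose points $c_\iota\in[0,1/d]^d$, for all $J\ge J_0$ and $\iota\in\mathcal I_J$, such that the balls of radius $r_J\le1$ around $(c_\iota,0)$ are pairwise disjoint. To do so, give all points of level $J$ the first coordinate $1/J$. This separates the levels once $2r_J<1/(J(J+1))$. Take the other coordinates on a grid of step $3r_J$. The grid has at least $(3dr_J)^{-(d-1)}$ points, which exceeds $|\mathcal I_J|$ for large $J$.

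Fix distinct points $x^{(0)},\dots,x^{(d)}$ in the unit ball. Let $\Psi:\mathbb R^p\to\mathbb R^d$ be a polynomial map that sends $x^{(0)}$ to $0$ and $x^{(i)}$ to twice the $i$th basis vector. Define

$$\ell(\theta,x,-1)=\tfrac12\|\theta\|^2-\langle\theta',\Psi(x)\rangle,$$

$$\ell(\theta,x,1)=\tfrac12\|\theta\|^2-\sum_{J\ge J_0}\sum_{\iota\in\mathcal I_J}r_J\,\Upsilon\Big(\frac{\theta-(c_\iota,0)}{r_J}\Big)f_\iota(x).$$

The summands have disjoint supports in $\theta$. So every partial sum has Hessian of norm at most $1/2$, and the partial sums and their gradients converge uniformly. The loss is therefore $\frac12$-strongly convex and $\frac32$-smooth, with a jointly continuous gradient.

**Regularity.** At each $\theta$, at most one summand is active, and its gradient is a bounded vector times $f_\iota(x)$. Since $\Psi$ is a fixed polynomial, it suffices to approximate $f_\iota$.

By Taylor's theorem, or by using the zero polynomial, $\mathsf e_{a(j)}$ is within $\min\{1,(C2^j/(m+1))^{m+1}\}$ of a polynomial of degree at most $m$ on the unit ball. For $m\ge s$, the error for $f_\iota$ is at most

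$$\sum_{j\ge0}2^{-js}\min\Big\{1,\Big(\frac{C2^j}{m+1}\Big)^{s+1}\Big\}\le C'(m+1)^{-s}.$$

For $m<s$, the bound $\|f_\iota\|_\infty\le A$ suffices. So the loss is $(s,L)$-regular for some $L$.

**Two distributions.** Under $\mathcal D_{\iota,\pm}$, the label is uniform. Given $y=-1$, the feature is $x^{(i)}$ with probability $(c_\iota)_i$ for $1\le i\le d$, and is $x^{(0)}$ otherwise. Given $y=1$, it has law $(1\pm\nu_\iota)U$.

Within distance $r_J/2$ of $(c_\iota,0)$, the risk equals

$$\tfrac12\|\theta\|^2-\langle\theta',c_\iota\rangle\mp\tfrac12v\Delta_J.$$

Since $\Delta_J\le\|f_\iota\|_\infty/2\le r_J/4$, the stationary point $(c_\iota,\pm\Delta_J/2)$ lies in this region and in $\Theta$. By convexity it is the minimizer.

**Conclusion.** The difference $\mathcal D_{\iota,+}-\mathcal D_{\iota,-}$ is $\nu_\iota U$ on the label $1$ and zero elsewhere. By (18) and (20), for each user and each seed,

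$$\mathbb E_\iota\chi^2\le\frac{e^2(6.4\epsilon)^2}{128}\,4^{-Jp}\le3\epsilon^24^{-Jp}.$$

Take the least $J\ge J_0$ with $4^{Jp}\ge24n\epsilon^2$. For some $\iota$, the sum of divergences averaged over the seed is at most $1/8$. The two-point bound then gives an error of at least $\Delta_J^2/16$.

By (19), $\Delta_J\ge4^{-Js}/16$ when $s<p/2$, and $\Delta_J=J2^{-Jp}/16$ when $s=p/2$. Since $4^{Jp}$ is of order $n\epsilon^2$, we get $\Delta_J^2\ge c\,\rho_s(n\epsilon^2)$ in both cases. ∎
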